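\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}{Claim}

\newcommand{\PSPACE}{\mathtt{PSPACE}}
\newcommand{\eR}{\mathsf{R}}
\newcommand{\eD}{\mathsf{D}}
\newcommand{\eW}{\mathsf{W}}
\newcommand{\eE}{\mathsf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\inn}{in}
\DeclareMathOperator{\out}{out}

\title{How Long Can Resale Last\\ in a One-Sided Market with Exchange Costs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Ishizuka's one-sided market with exchange costs, an agent may be paid for parting with her item. If the market has no neighborhood structure, a core-stable allocation can be computed in polynomial time. We ask how long the agents of such a market take to reach stability through their own exchanges.

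Call an agent a \emph{reseller} if her costs let her profit from a round trip through the items. With $n$ agents and $r$ resellers, trading stops after fewer than $n^2\,r!$ exchanges. This bound is nearly tight, even if the order of trades is chosen optimally. For all large $r$ and all $n\ge r$, we construct a market with agent-specific costs and at most $r$ resellers, and an initial allocation from which \emph{every} sequence of blocking swaps needs $n^2(r!)^{1-o(1)}$ steps to reach a two-stable allocation.

We also prove that, for numbers written in binary, predicting the final allocation is $\PSPACE$-complete. This holds for every bound $k\ge2$ on the coalition size and for unbounded coalitions, even if all agents have the same cost function.
\end{abstract}

\section{Introduction}
A one-sided matching market assigns indivisible items to agents, one item each. When no money changes hands and there are no externalities, an unstable allocation settles quickly. Every agent who joins an improving exchange moves up her preference list, so $n$ agents stop trading after $O(n^2)$ exchanges.

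Ishizuka \cite{Ish23} added \emph{exchange costs} to the graphical markets of Massand and Simon \cite{MS19}, in order to describe people who enter a lottery only to sell what they win. A mediator charges each participant of an exchange a possibly negative cost, and brokers the exchange if the charges sum to at least zero. The hardness results of \cite{Ish23} all use the graphs on agents and items. For markets without graphs, the same paper shows that a maximum weight matching is core-stable, and observes that serial dictatorship need not be stable.

A lottery, however, does not usually return a maximum weight matching. Its outcome is followed by resale, and the quadratic bound no longer applies, because an agent who is paid can move down her list. This raises two questions. \emph{In a market without graphs, how long can resellers keep the trade going? Can one predict where it ends?}

\subsection{Our Contributions}
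All our results concern non-graphical markets. We first show that a market with $n$ agents and $r$ resellers stops after fewer than $n^2r!$ exchanges (Theorem~\ref{thm:upper}). The proof is a short counting argument.

Our main result is that this count is nearly attained, and that no schedule avoids it. For swaps and agent-specific costs, the worst-case length of a \emph{shortest} route to stability is
\[
n^2\,(r!)^{1-o(1)}\qquad\text{as } r\to\infty,\text{ uniformly in } n\ge r
\]
(Theorem~\ref{thm:lower}). In particular, $n$ agents can be forced through $(n!)^{1-o(1)}$ of the $n!$ allocations.

We then show that predicting the outcome of resale is $\PSPACE$-complete for binary-encoded inputs (Theorem~\ref{thm:pspace}). One construction covers all coalition sizes. In it, all agents face the same price list, and all schedules end in the same allocation. It also yields $\PSPACE$-completeness of predicting local search by transpositions for the linear assignment problem (Corollary~\ref{cor:lap}).

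\subsection{Related Works}
The model and Lemma~\ref{lem:welfare} are due to Ishizuka \cite{Ish23}. Finding a $2$-stable allocation in a symmetric graphical market is $\mathtt{PLS}$-complete \cite{MS19,Ish23}. For swap dynamics without money, see Brandt and Wilczynski \cite{BW24}.

The closest work on trading with money concerns negotiation over bundles. Dunne \cite{Dun05} showed that exponentially many restricted rational deals may be needed to reach a given allocation. Dunne and Chevaleyre \cite{DC08} proved $\PSPACE$-completeness of such reachability questions. These results use complicated utility functions on sets of items, whereas our agents hold one item each.

For assignments, Pak \cite{Pak00} constructed monotone paths of length $\Omega(n!)$ on the Birkhoff polytope. That result exhibits one long path and allows exchanges along long cycles. Theorem~\ref{thm:lower} bounds all paths and uses only swaps, but it relies on costs to select the swaps. Bonamy et al.\ \cite{BBH19} proved that reconfiguring bipartite perfect matchings by swaps is $\PSPACE$-complete. Their swaps are reversible, while ours must increase a linear function.

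Papadimitriou, Sch\"affer, and Yannakakis \cite{PSY90} showed that finding a local optimum reachable from a given solution can be $\PSPACE$-hard. Instances on which all improving sequences are exponentially long are known for many problems, including polynomially solvable ones \cite{ARV08,KV26}; see \cite{HHH26} for recent results. We borrow two standard devices from this area: geometrically separated weights, and a counter that turns a computation into an ascent. The simulation of a tape by a queue is also standard.

\section{Preliminaries}
We write $[n]=\{1,\dots,n\}$. All numbers in an input are encoded in binary.

\subsection{One-Sided Markets with Exchange Costs}
A (non-graphical) \emph{market} has a set $N$ of $n$ agents and a set $A$ of $n$ items. Each agent $i$ has a valuation $v_i:A\to\mathbb{Z}_{\ge0}$ and a cost function $c_i:A\times A\to\mathbb{Z}$. She pays $c_i(a,b)$ when she gives up $a$ and receives $b\ne a$. An \emph{allocation} is a bijection $\pi:N\to A$, and its \emph{welfare} is $\sum_i v_i(\pi(i))$.

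An \emph{exchange} $(X,\mu)$ consists of a non-empty set $X\subseteq N$ and a permutation $\mu$ of $X$ without fixed points. It gives each $i\in X$ the item $\pi(\mu(i))$. It is a \emph{swap} if $|X|=2$. Agent $i$ is \emph{willing} to move from $a$ to $b$ if $v_i(b)-c_i(a,b)>v_i(a)$. The exchange is \emph{permissible} if
\[
\sum_{i\in X}c_i\bigl(\pi(i),\pi(\mu(i))\bigr)\ge0,
\]
and it is \emph{blocking} if it is permissible and all its members are willing.

Let $k\in\{2,3,\dots\}\cup\{\infty\}$. An allocation is \emph{$k$-stable} if it has no blocking exchange with $|X|\le k$. It is \emph{core-stable} if it is $\infty$-stable.

\begin{definition}
A \emph{$k$-resale sequence} of length $L$ is a sequence of allocations $\pi_0,\dots,\pi_L$, each obtained from the previous one by a blocking exchange of at most $k$ agents. It is \emph{maximal} if $\pi_L$ is $k$-stable.
\end{definition}

\begin{definition}
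Agent $i$ is a \emph{reseller} if there are distinct items $a_1,\dots,a_t$, with $t\ge2$, such that $c_i(a_1,a_2)+\dots+c_i(a_{t-1},a_t)+c_i(a_t,a_1)<0$.
\end{definition}

\begin{lemma}[Ishizuka \cite{Ish23}]\label{lem:welfare}
Every blocking exchange strictly increases the welfare.
\end{lemma}
\begin{proof}
Each member's value rises by more than her cost, and the costs sum to at least zero.
\end{proof}

\subsubsection{Computational Problems}
\begin{definition}[\textsc{$k$-Resale Outcome}]
Given a market, an allocation $\pi_0$, an agent $i$, and an item $a$, decide whether some maximal $k$-resale sequence from $\pi_0$ ends with $i$ holding $a$.
\end{definition}

\subsection{Queue Machines}
A \emph{queue machine} consists of finite sets $Q,\Sigma$ and a map $\delta:Q\times\Sigma\to Q\times\Sigma$. An input is a state $q_0$ and a word $\sigma_0\cdots\sigma_{m-1}$ with $m\ge3$. The run is defined by $(q_{t+1},\sigma_{t+m})=\delta(q_t,\sigma_t)$ for $t\ge0$.

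\begin{lemma}\label{lem:queue}
There are a queue machine, a symbol $\top\in\Sigma$, and an integer $\beta\ge2$ for which it is $\PSPACE$-hard to decide whether a given input has $\sigma_{m\beta^m-1}=\top$.
\end{lemma}
\begin{proof}
Fix a deterministic linear bounded automaton whose language is $\PSPACE$-complete \cite{GJ79}. Write its configurations as words of length $m$ over an alphabet $\Gamma$, with the state recorded in the scanned cell, and let halting configurations repeat. Concatenate the successive configurations, each preceded by a separator $\#$, into $\gamma_{-1}\gamma_0\gamma_1\cdots$. There is a fixed local rule $F$, with $F(\cdot,\#,\cdot)=\#$, such that $\gamma_{t+m}=F(\gamma_{t-2},\gamma_{t-1},\gamma_t)$ for $t\ge0$. Here $\gamma_{-2}$ is arbitrary.

The queue machine remembers the last two symbols and applies $F$. Once it reads a symbol containing the accepting state, it outputs a new symbol $\top$ forever. If this happens, it happens at a step $t<(m+1)|\Gamma|^m$. Hence $\beta=2|\Gamma|$ suffices.
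\end{proof}

\section{Main Results}
\subsection{An Upper Bound on the Length of Resale}
\begin{theorem}\label{thm:upper}
In a market with $n$ agents and at most $r$ resellers, every $k$-resale sequence has length less than $n^2\,r!$, for every $k$.
\end{theorem}
\begin{proof}
Suppose that an agent regains an item that she once gave up. Summing her willingness inequalities gives a closed walk of negative total cost. This walk contains a negative cycle, so she is a reseller. Every other agent therefore moves at most $n-1$ times, and at most $n(n-1)$ exchanges involve a non-reseller.

These exchanges cut the sequence into at most $n(n-1)+1\le n^2$ pieces. Within a piece, the resellers permute a fixed set of items. No allocation repeats, by Lemma~\ref{lem:welfare}, so each piece contains at most $r!$ allocations.
\end{proof}

\subsection{A Factorial Lower Bound under Every Schedule}
\begin{theorem}\label{thm:lower}
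There are constants $C$ and $r_0$ such that the following holds for all $n\ge r\ge r_0$. Some market with $n$ agents and at most $r$ resellers has an allocation from which every maximal $2$-resale sequence has length at least
\[
\frac{n^2\,r!}{(C\ln r)^r}=n^2\,(r!)^{1-o(1)}.
\]
\end{theorem}
\begin{proof}[Proof outline]
The complete proof is in Appendix~\ref{app:lower}.

Almost all resellers are arranged in groups of size $B\approx r/\ln r$. They perform a depth-first enumeration of all ways to choose one permutation of $[B]$ per group. Each of them records her current choice by the item she holds.

To obtain the exponent $1-o(1)$, we can afford only $o(r)$ auxiliary agents and items. A group therefore records its choices on the initial items of an earlier group, whose members have moved away. All groups also share two rows of $B$ flags, which mark the choices already taken. When a group is complete, all flags of its row have been flipped. The next group in that row reads them with the opposite meaning, so they never have to be reset.

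The remaining agents have only positive costs. They make quadratically many purchases in total, and every second purchase restarts the enumeration.
\end{proof}

\subsection{Hardness of Predicting the Outcome}
The preceding construction gives different agents different costs, and it controls only swaps. The next one has neither restriction.

\begin{lemma}\label{lem:sim}
Fix a queue machine and an integer $\beta\ge2$. Given an input of length $m\ge3$, let $T=m\beta^m-2$. One can construct in polynomial time a market with at most $3m\beta|\Sigma|(1+2|Q|)$ agents, all with the same cost function, and an allocation $\pi_0$, such that the following hold for some allocation $\pi^*$.
\begin{enumerate}
\item For every $k$, every maximal $k$-resale sequence from $\pi_0$ ends in $\pi^*$ and has length at least $2T$.
\item At every allocation on such a sequence, a swap is blocking if and only if it increases the welfare.
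\item For each $\sigma\in\Sigma$, one can compute in polynomial time an agent $i$ and an item $a$ such that $\pi^*(i)=a$ if and only if $\sigma_{T+1}\ne\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}[Proof outline]
The complete proof is in Appendix~\ref{app:sim}.

Agents represent symbols and transitions of the machine. Each of them travels around a cycle of three or five sets of items and gains one unit per move. Four swaps simulate one step, and a counter stored beside the queue makes the prices consistent. To control large coalitions, we add a term to the prices that cancels in every intended swap. Any exchange of willing agents in which this term does not cancel is impermissible. Any in which it does cancel is a union of intended swaps.
\end{proof}

\begin{theorem}\label{thm:pspace}
For every $k\in\{2,3,\dots\}\cup\{\infty\}$, \textsc{$k$-Resale Outcome} is $\PSPACE$-complete. Hardness holds even if all agents have the same cost function and all maximal sequences end in the same allocation. For infinitely many $n$, there is such an instance with $n$ agents in which every maximal sequence has length at least $2^{n/18}$.
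\end{theorem}
\begin{proof}
A sequence can be guessed step by step in polynomial space, and stability can be checked in polynomial space. Membership follows because nondeterministic polynomial space equals $\PSPACE$ \cite{Sav70}. Hardness follows from Lemmas~\ref{lem:queue} and~\ref{lem:sim}, since $\PSPACE$ is closed under complement. For the last statement, take $|Q|=|\Sigma|=1$ and $\beta=2$. Then $n\le18m$ and $2T\ge2^m$.
\end{proof}

By part 2 of Lemma~\ref{lem:sim}, the same proof applies when pairs of agents negotiate their own side payments.

\begin{corollary}\label{cor:lap}
Given integer valuations, an allocation, an agent $i$, and an item $a$, it is $\PSPACE$-complete to decide whether some maximal sequence of welfare-increasing swaps from that allocation ends with $i$ holding $a$.
\end{corollary}

\section{Conclusions}
In a market without graphs, a planner can find a stable allocation in polynomial time. Agents who start elsewhere and trade in pairs may need $n^2(r!)^{1-o(1)}$ swaps, and no sequence of exchanges reaches length $n^2r!$. Predicting the outcome is $\PSPACE$-complete, even with a common price list and unbounded coalitions.

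Our factorial lower bound is proved only for swaps and agent-specific costs. For larger coalitions, or for a common cost function, our bounds on the shortest route to stability are $2^{\Omega(n)}$ and $n!$, and we leave this gap open. It is also open whether the factor $(C\ln r)^r$ in Theorem~\ref{thm:lower} can be replaced by $C^r$.

\begin{thebibliography}{99}
\bibitem{ARV08} H.~Ackermann, H.~R\"oglin, and B.~V\"ocking. On the impact of combinatorial structure on congestion games. \emph{J. ACM}, 55(6), 2008.
\bibitem{BBH19} M.~Bonamy, N.~Bousquet, M.~Heinrich, T.~Ito, Y.~Kobayashi, A.~Mary, M.~M\"uhlenthaler, and K.~Wasa. The perfect matching reconfiguration problem. arXiv:1904.06184, 2019.
\bibitem{BW24} F.~Brandt and A.~Wilczynski. On the convergence of swap dynamics to Pareto-optimal matchings. \emph{J. Artif. Intell. Res.}, 80:1063--1098, 2024.
\bibitem{Dun05} P.~E. Dunne. Extremal behaviour in multiagent contract negotiation. \emph{J. Artif. Intell. Res.}, 23:41--78, 2005.
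\bibitem{DC08} P.~E. Dunne and Y.~Chevaleyre. The complexity of deciding reachability properties of distributed negotiation schemes. \emph{Theoret. Comput. Sci.}, 396:113--144, 2008.
\bibitem{GJ79} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HHH26} S.~Heimann, H.~P. Hoang, and S.~Hougardy. Closing all-exp gaps in local search for the traveling salesman problem and maximum constraint assignment. arXiv:2610.31513, 2026.
\bibitem{Ish23} T.~Ishizuka. Graphical one-sided markets with exchange costs. arXiv:2305.12604, 2023.
\bibitem{KV26} A.~Kaznatcheev and W.~Volgering. All ascents exponential from valued constraint graphs of pathwidth three. arXiv:2601.16156, 2026.
\bibitem{MS19} S.~Massand and S.~Simon. Graphical one-sided markets. In \emph{Proc. IJCAI}, pages 492--498, 2019.
\bibitem{Pak00} I.~Pak. Four questions on Birkhoff polytope. \emph{Ann. Comb.}, 4:83--90, 2000.
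\bibitem{PSY90} C.~H. Papadimitriou, A.~A. Sch\"affer, and M.~Yannakakis. On the complexity of local search. In \emph{Proc. STOC}, pages 438--445, 1990.
\bibitem{Sav70} W.~J. Savitch. Relationships between nondeterministic and deterministic tape complexities. \emph{J. Comput. Syst. Sci.}, 4:177--192, 1970.
\end{thebibliography}

\appendix

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We first introduce a way to specify markets, and then give the construction. The notation of each appendix is local to it.

\subsection{Scripts}
A \emph{script} has a set of items and a set of \emph{players}. Each player $P$ has non-negative integer weights $w_P$ on the items. She also has two sets of ordered pairs of distinct items, her \emph{walks} and her \emph{offers}. A \emph{state} assigns distinct items to the players, and the remaining items are \emph{vacant}. There are two kinds of step.
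\begin{itemize}
\item A player holding $\alpha$ may execute her walk $(\alpha,\alpha')$ if $\alpha'$ is vacant. She then holds $\alpha'$.
\item Two players holding $\alpha$ and $\alpha'$ may \emph{trade} them if they have the offers $(\alpha,\alpha')$ and $(\alpha',\alpha)$, respectively.
\end{itemize}
A state is \emph{quiet} if no player has a walk starting at her current item. A \emph{reference run} with $L$ trades passes through quiet states $S_0,\dots,S_L$, where $S_{l+1}$ arises from $S_l$ by one trade followed by zero or more walks.

\begin{lemma}\label{lem:script}
Suppose that a script and a reference run with $L$ trades satisfy the following conditions.
\begin{enumerate}
\item[(S1)] A walk $(\alpha,\alpha')$ of a player is her only walk or offer starting at $\alpha$. Nobody has the walk $(\alpha',\alpha)$, and nobody has $(\alpha,\alpha')$ or $(\alpha',\alpha)$ as an offer.
\item[(S2)] If a player has walks $(\alpha,\alpha')$ and $(\alpha',\alpha'')$, then no other player holds $\alpha'$ during the run.
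\item[(S3)] For $l<L$, exactly one trade is possible in $S_l$.
\item[(S4)] Every step of the run strictly increases the total weight.
\end{enumerate}
Then there are a market on the same items, whose agents include the players, and an allocation from which every maximal $2$-resale sequence has length at least $L$. A player whose walks and offers all increase her own weight is not a reseller.
\end{lemma}
\begin{proof}
Start from $S_0$ and put a dummy agent of weight zero on every vacant item. The \emph{allowed moves} of a player are her walks and offers. Those of a dummy are the reverses of all walks. Set $v_i=2w_i$, and set
\[
c_i(\alpha,\alpha')=v_i(\alpha')-v_i(\alpha)-1
\]
on allowed moves. Give every other move a cost larger than all valuations. The last statement of the lemma follows, since such a player has only positive costs.

A swap is blocking exactly when both moves are allowed and the total weight increases. Two dummies therefore never swap. By (S1), a blocking swap between a player and a dummy is a walk, and one between two players is a trade.

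Consider a $2$-resale sequence containing $l<L$ trades. We show by induction that these are the first $l$ trades of the run, and that each player has made exactly her moves of the run up to $S_l$, except possibly for some final walks. Call those walks \emph{outstanding}, and call their player \emph{late}.

By (S1), a late player can only make her next walk. Every other player holds her item of $S_l$ and has no walk from it. So any possible trade is also possible in $S_l$, and by (S3) it is trade $l+1$ of the run. This proves the inductive step.

It remains to show that the sequence is not maximal. If nobody is late, trade $l+1$ is blocking by (S4). Otherwise, take the outstanding walk that comes first in the run, say the walk $(\alpha,\alpha')$ of $P$. Suppose that another player $P'$ currently holds $\alpha'$. By (S2), in the run $P$ keeps $\alpha'$ from this walk until $S_l$. Hence the current stay of $P'$ on $\alpha'$ ends, in the run, before the walk of $P$. The move that ends it is an earlier outstanding walk, a contradiction. Thus a dummy holds $\alpha'$, and the walk is a blocking swap by (S4).
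\end{proof}

\subsection{The Construction}
Let $B\ge2$, let $m$ be a positive multiple of $2B$, and let $\ell\ge4$ be even. The \emph{block} of an integer $j$ is $\lceil j/(2B)\rceil$. Its \emph{group} is the set of the $B$ integers with the same block and parity. Its \emph{type} is
\[
\bigl(j \bmod 2,\ \lceil j/(2B)\rceil \bmod 2\bigr)\in\mathbb{Z}_2^2 .
\]
The integers in $[m]$ are called \emph{levels}.

\paragraph{Items.}
\begin{itemize}
\item Each of the four types has its own items $z,z'$ and $a_s,f_s,y_s,p_s,q_s$ for $s\in[B]$. We write $z_j,z'_j,a_{j,s},f_{j,s},\dots$ for the items of the type of level $j$. The $f$-items are called \emph{flags}. If $j$ has type $(\varepsilon,\eta)$, then $\bar f_{j,s}$ denotes the flag $f_s$ of type $(\varepsilon,\eta+1)$.
\item There are $2B$ items indexed by the residues modulo $2B$. For a level $j$, we write $e_j$ for the one indexed by its residue.
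\item There are \emph{homes} $h_i$ for $1-2B\le i\le m+1$. For a level $j$ and $s\in[B]$, the \emph{shelf} $g_{j,s}$ is the home $h_i$, where $i$ is the $s$-th smallest member of the group of $j-2B$.
\item There are three further items $e_0,z_0,d$, and items $o_t$ for $t\in\mathbb{Z}_\ell$.
\end{itemize}
This gives $m+24B+12+\ell$ items. We use the abbreviations $a_{j,B+1}=e_{j-1}$ for $j\in[m]$, and $a_{m+1,1}=e_m$.

\paragraph{Players.}
The players are $P_1,\dots,P_{m+1}$, the \emph{keepers} $K_{\varepsilon,s}$ for $\varepsilon\in\mathbb{Z}_2$ and $s\in[B]$, two players $Y,Z$, and the \emph{buyers} $U_1,\dots,U_{\ell-1}$.

Initially $P_1$ holds $a_{1,1}$, every other $P_j$ holds $h_j$, and $K_{\varepsilon,s}$ holds the flag $f_s$ of type $(\varepsilon,1)$. Also, $Y$ holds $d$, $Z$ holds $o_0$, and $U_i$ holds $o_i$.

\paragraph{Moves.}
We write $\Rightarrow$ for an offer and $\to$ for a walk. Each row below describes one trade and the walks that follow it. For $j\in[m]$ and $s\in[B]$, with $K=K_{j\bmod2,\,s}$, the rows are
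\[
\begin{array}{lll}
\text{(C1)} & P_j:\ a_{j,s}\Rightarrow \bar f_{j,s}\to a_{j,s+1} & K:\ \bar f_{j,s}\Rightarrow a_{j,s}\to y_{j,s}\to \bar f_{j,s}\\
\text{(C2)} & P_j:\ a_{j,s}\Rightarrow f_{j,s} & K:\ f_{j,s}\Rightarrow a_{j,s}\to y_{j,s}\to \bar f_{j,s}\\
\text{(C3)} & P_j:\ f_{j,s}\Rightarrow h_{j+1}\to z_j & P_{j+1}:\ h_{j+1}\Rightarrow f_{j,s}\to p_{j,s}\\
\text{(C4)} & P_j:\ z_j\Rightarrow p_{j,s}\to g_{j,s} & P_{j+1}:\ p_{j,s}\Rightarrow z_j\to a_{j+1,1}\\
\text{(C5)} & P_j:\ g_{j,s}\Rightarrow e_j\to z'_j & P_{j+1}:\ e_j\Rightarrow g_{j,s}\to q_{j,s}\\
\text{(C6)} & P_j:\ z'_j\Rightarrow q_{j,s} & P_{j+1}:\ q_{j,s}\Rightarrow z'_j\to h_{j+1}\\
\text{(C7)} & P_j:\ q_{j,s}\Rightarrow \bar f_{j,s}\to a_{j,s+1}\quad & K:\ \bar f_{j,s}\Rightarrow q_{j,s}\to f_{j,s}.
\end{array}
\]
Buyer $U_i$ has exactly the offers $o_{i-u}\Rightarrow o_{i-u-1}$ for $0\le u\le\ell-2$. For each even $t$, the players $P_1,Y,Z$ have the moves in the rows
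\[
\begin{array}{lll}
\text{(O1)} & P_1:\ e_0\Rightarrow o_t & Z:\ o_t\Rightarrow e_0\to z_0\\
\text{(O2)} & P_1:\ o_t\Rightarrow o_{t+1} & \text{a buyer}:\ o_{t+1}\Rightarrow o_t\\
\text{(O3)} & P_1:\ o_{t+1}\Rightarrow d & Y:\ d\Rightarrow o_{t+1}\\
\text{(O4)} & Y:\ o_{t+1}\Rightarrow o_{t+2}\quad & \text{a buyer}:\ o_{t+2}\Rightarrow o_{t+1}\\
\text{(O5)} & Y:\ o_{t+2}\Rightarrow z_0 & Z:\ z_0\Rightarrow o_{t+2}\\
\text{(O6)} & Y:\ z_0\Rightarrow d & P_1:\ d\Rightarrow z_0\to a_{1,1}.
\end{array}
\]

A player $P_j$ with $2\le j\le m$ appears in the rows of levels $j$ and $j-1$. These levels have different parities, and the homes $h_{j+1},h_j,g_{j,s},g_{j-1,s'}$ are distinct. So the only item that she uses at both levels is $a_{j,B+1}=e_{j-1}$, apart from the item $a_{j,1}$ at which (C4) delivers her to her own level.

\paragraph{Weights.}
Let $\omega_j=(30B)^{m+1-j}$. On the items of level $j$ with index $s$, the weight is $(10s+x)\,\omega_j$, where $x$ is given by the table
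\[
\begin{array}{c|cccccc}
 & a_{j,s}&f_{j,s}&p_{j,s}&g_{j,s}&q_{j,s}&\bar f_{j,s}\\\hline
P_j&0&1&4&5&8&9\\
P_{j+1}& &2&3&6&7&
\end{array}
\]
The first entry also applies to $a_{j,B+1}$ for $P_j$, and to $a_{m+1,1}$ for $P_{m+1}$. The other non-zero weights are as follows.
\begin{itemize}
\item $P_j$ has weight $1$ on $h_j$ and, if $j\le m$, on $z_j$ and $z'_j$.
\item A keeper has weight $1$ on $y$-items and weight $2$ on flags.
\item $P_1$ has weight $\omega_0$ on $o_t$ for even $t$, and $Z$ has weight $1$ on $z_0$.
\item $Y$ has weight $2$ on $z_0$, weight $3$ on $d$, and weight $4$ on $o_t$ for odd $t$.
\item $U_i$ has weight $2u\,\omega_0$ on $o_{i-u}$ for $0\le u\le\ell-1$.
\end{itemize}

\subsection{The Reference Run}
We define a procedure $\mathrm{Scan}(j)$. It starts in a state of the following form.
\begin{itemize}
\item Each $P_i$ with $i<j$ holds a shelf $g_{i,s_i}$, and the numbers $s_i$ are distinct within each group.
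\item $P_j$ holds $a_{j,1}$, and each $P_i$ with $i>j$ holds $h_i$.
\item $K_{\varepsilon,s}$ holds the flag $f_s$ of type $(\varepsilon,1+\nu)$, where $\nu$ is the number of levels $i<j$ of parity $\varepsilon$ with $s_i=s$.
\end{itemize}
It ends with $P_j$ on $e_{j-1}$ and all other players where they started.

Call $s$ \emph{taken} if $s=s_i$ for some $i<j$ in the group of $j$. Each earlier block contributes exactly one to $\nu$. Therefore, for $j\le m$, the keeper $K_{j\bmod2,\,s}$ holds $\bar f_{j,s}$ if $s$ is taken, and $f_{j,s}$ otherwise.

The procedure $\mathrm{Scan}(m+1)$ does nothing. For $j\le m$, $\mathrm{Scan}(j)$ treats $s=1,\dots,B$ in turn. If $s$ is taken, it performs (C1). Otherwise it sets $s_j=s$ and performs
\[
\text{(C2), (C3), (C4)},\quad \mathrm{Scan}(j+1),\quad \text{(C5), (C6), (C7)}.
\]
Within a row, the walk of $P_j$ comes first. After (C4), the state has the form required by $\mathrm{Scan}(j+1)$. By downward induction on $j$, both cases move $P_j$ from $a_{j,s}$ to $a_{j,s+1}$ and restore everyone else.

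All these walks lead to vacant items. The players outside the current row hold homes, flags of other keepers, $o$-items, or $d$, so only the following targets need comment.
\begin{itemize}
\item In (C1), $P_j$ leaves $\bar f_{j,s}$ before the keeper returns to it.
\item In (C4), the shelf $g_{j,s}$ is a home $h_i$ with $i<j$, and $P_i$, if she exists, is not on it. Only the group of $j$ uses it as a shelf, and $s$ is not taken.
\item In (C6), only levels above $j+1$ use $h_{j+1}$ as a shelf, and their players are at home.
\end{itemize}

The reference run consists of $\ell(\ell-2)/2$ repetitions of $\mathrm{Scan}(1)$ followed by (O1)--(O6), with $t=0,2,4,\dots$. The buyers trade in round-robin order. Indeed, purchase number $i+u(\ell-1)$, where $i\in[\ell-1]$, takes the item $o_{i+u(\ell-1)}=o_{i-u}$ from $U_i$. Since $\ell(\ell-2)<(\ell-1)^2$, we always have $u\le\ell-2$, so she has the required offer.

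One call of $\mathrm{Scan}(1)$ calls $\mathrm{Scan}(m+1)$ once for every choice of a permutation in each of the $m/B$ groups. Hence the number of trades satisfies
\begin{equation}\label{eq:length}
L\ge\frac{\ell(\ell-2)}{2}\,(B!)^{m/B}.
\end{equation}

\begin{claim}
The script and the reference run satisfy (S1)--(S4).
\end{claim}
\begin{proof}
(S1) By the rows and the remark following them, a player who has a walk from an item has no other move from it. Write $h$ for any home or shelf, and $f$ for any flag. Offers join pairs of the forms
\[
\{a_s,f_s\},\ \{f,h\},\ \{z,p\},\ \{h,e\},\ \{z',q\},\ \{q_{j,s},\bar f_{j,s}\},
\]
or pairs containing $d$ or an $o$-item. Walks have the forms
\begin{gather*}
f_s\to a_{s+1},\quad f\to e,\quad a\to y,\quad y\to f,\quad h\to z,\quad f\to p,\quad p\to h,\\
z\to a,\quad z_m\to e_m,\quad e\to z',\quad h\to q,\quad z'\to h,\quad q_{j,s}\to f_{j,s},\quad e_0\to z_0.
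\end{gather*}
No walk uses the pair of an offer, and no two walks are opposite.

(S2) Two consecutive walks occur only at $y$-items, and each $y$-item is used by a single keeper.

(S3) Call the following players \emph{resting}: a $P_i$ on her home or on one of her shelves, a keeper on a flag, $Y$ on $d$, $Z$ on an $o$-item, and every buyer. On her home, $P_i$ asks only for flags, and on a shelf she asks only for $e_i$. A keeper asks for $a$- and $q$-items, $Y$ for $o$-items, and $Z$ for $e_0$. A buyer asks at most for the preceding $o$-item. As $\ell\ge4$, no two resting players can trade.

In a quiet state of the run, a non-resting player has a single offer from her item, and it is used in the next trade, except in the following cases.
\begin{itemize}
\item $P_j$ on $a_{j,s}$ asks for two flags, and one of them is vacant.
\item $P_j$ on $z_j$ or $z'_j$ asks for $p$-items or $q$-items, respectively, and only one of them is held.
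\item $P_{j+1}$ on $e_j$, with $j\ge1$, asks for the shelves $g_{j,s}$. Their holders belong to the group of $j$. Members of a group are distinct modulo $2B$, so only $P_j$ asks for $e_j$.
\item $P_1$ on $e_0$ can trade only with $Z$.
\item $Z$ on $z_0$ can trade only with $Y$ on an even $o$-item, which occurs just before (O5).
\item $P_1$ on $d$ can trade only with $Y$ on $z_0$, which occurs just before (O6).
\end{itemize}
So the next trade is the only possible one.

(S4) Each walk raises the weight of its player. The trades (C1)--(C4), (C6), and (C7) gain at least $\omega_j-2>0$. The trade (C5) gains at least $\omega_j-10(B+1)\omega_{j+1}>0$. The trades (O1)--(O6) gain
\[
\omega_0-10(B+1)\omega_1,\quad \omega_0,\quad 1,\quad 2\omega_0-4,\quad 1,\quad 1,
\]
respectively, and these are all positive.
\end{proof}

\subsection{Choice of Parameters}
Let $r$ be large. Put $B=\lfloor r/\ln r\rfloor$, and let $m$ be the largest multiple of $2B$ such that $r':=m+24B+13\le r-3$. Let $\ell$ be the even number in $\{n-r',n-r'+1\}$. Then $\ell\ge4$ and $\ell\ge n-r+3\ge n/r$.

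The market of Lemma~\ref{lem:script} has $\ell-1$ buyers, who are not resellers, and $r'$ other agents. If this makes only $n-1$ agents, we add a player with an item of her own and no moves.

We have $\ell(\ell-2)/2\ge\ell^2/4\ge n^2/(4r^2)$. Since $m\ge r-26B-16$, we also have
\[
\ln\bigl((B!)^{m/B}\bigr)\ge m(\ln B-1)\ge r\ln r-r\ln\ln r-O(r).
\]
As $r!\le r^r$, inequality \eqref{eq:length} gives $L\ge n^2r!/(C\ln r)^r$ for an absolute constant $C$. \qed

\section{Proof of Lemma \ref{lem:sim}}\label{app:sim}
\subsection{Adding a Counter}
Attach a digit $d\in\{0,\dots,\beta-1\}$ to each symbol, initially $0$. Attach a carry $\kappa\in\{0,1\}$ to the state, initially $1$. Step $t$ has \emph{position} $j=t\bmod m$. Besides applying $\delta$, it writes the digit $d'$ given by $d+\kappa=d'+\beta\kappa'$. If $j<m-1$, the new carry is $\kappa'$. If $j=m-1$, the step is defined only when $\kappa'=0$, and the new carry is $1$.

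Each round of $m$ steps adds one to an $m$-digit number. So steps $0,\dots,T$ are defined, and step $T+1$, which reads the digit $\beta-1$, is not.

For $s\in\mathbb{Z}_{3m}$, with position $j=s\bmod m$, we define two \emph{classes} of \emph{vertices}.
\begin{itemize}
\item $\cL_s$ consists of all \emph{letters} $x=(s,\sigma,d)$. Put $\varphi(x)=8m\beta^jd$.
\item $\cH_s$ consists of all \emph{heads} $h=(s,q,\kappa,x)$, with $x\in\cL_s$, for which the step at position $j$ is defined. Put $\inn(h)=x$ and $\psi(h)=8j+8m\beta^j\kappa$.
\end{itemize}
For $h\in\cH_s$, let $\out(h)\in\cL_{s+m}$ be the letter written by its step. The \emph{successors} of $h$ are the heads in $\cH_{s+1}$ that have the new state and carry. Let $\psi^+(h)$ be the value of the formula for $\psi$ at the new position and carry. Both for $j<m-1$ and for $j=m-1$, substitution gives
\begin{equation}\label{eq:energy}
\psi^+(h)+\varphi(\out(h))=\psi(h)+\varphi(\inn(h))+8.
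\end{equation}
The run determines letters $x_t\in\cL_t$ for $0\le t\le T+m$ and heads $h_t\in\cH_t$ for $0\le t\le T$. They satisfy $\inn(h_t)=x_t$ and $\out(h_t)=x_{t+m}$.

\subsection{The Market}
Every vertex is both an agent and an item. Let $n$ be the number of vertices, and let $M\ge3$ be the least integer that also bounds $\varphi$, $\psi$, and $\psi^+$. Put $\Delta=nM$ and $\Lambda=5(M+(m+1)\Delta+1)$. The common cost function is given by
\[
\begin{array}{lll}
\toprule
a&b&c(a,b)=-c(b,a)\\
\midrule
h\in\cH_s&y\in\cL_s&\psi(h)\\
x\in\cL_s&y\in\cL_{s+1}&\varphi(x)+\Delta\\
h\in\cH_s&y\in\cL_{s+m}&3+m\Delta\\
h\in\cH_s&y\in\cL_{s+m+1}&\varphi(\out(h))+(m+1)\Delta\\
\bottomrule
\end{array}
\]
We call these pairs \emph{listed}. The displayed coefficient of $\Delta$, negated for the reverse direction, is the \emph{shift} of the move. Every other move costs $8\Lambda$.

Each agent has a cyclic sequence of \emph{stations}, which are possibly empty sets of items. She \emph{accepts} the items in her stations. For a head $h\in\cH_s$ and a letter $x\in\cL_{s+m}$, the stations are
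\begin{align*}
h:&\quad\{h\},\ \ \{\inn(h)\},\ \ \cL_{s+1},\ \ \{\text{successors of }h\},\ \ \cL_{s+m+1};\\
x:&\quad\{x\},\ \ \{h'\in\cH_s:\out(h')=x\},\ \ \cL_{s+m+1}.
\end{align*}
The price of moving from a station to the next does not depend on the items chosen in them. Around the two cycles, these prices are
\begin{align*}
h:&\quad\psi(h),\ \ \varphi(\inn(h))+\Delta,\ \ -\psi^+(h),\ \ 3+m\Delta,\ \ -\varphi(\out(h))-(m+1)\Delta;\\
x:&\quad-3-m\Delta,\ \ \varphi(x)+(m+1)\Delta,\ \ -\varphi(x)-\Delta.
\end{align*}
The first row sums to $-5$ by \eqref{eq:energy}, and the second sums to $-3$. We can therefore define valuations as follows. An agent values her own item at $4\Lambda$. From each station to the next, cyclically, her value changes by the price plus one. She values items that she does not accept at $0$.

All accepted items have values in $[3\Lambda,5\Lambda]$, and all numbers have polynomially many bits.

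\begin{claim}\label{cl:stations}
Two items accepted by an agent form a listed pair if and only if they lie in cyclically adjacent stations. If they lie in distinct non-adjacent stations, their classes determine the class of the agent. An agent holding an accepted item is willing to move exactly to the items of her next station.
\end{claim}
\begin{proof}
Adjacent stations give listed pairs, and two items in one class are not listed. Only a head $h\in\cH_s$ has distinct non-adjacent stations. Their classes are
\[
(\cH_s,\cL_{s+1}),\quad(\cH_{s+1},\cL_s),\quad(\cH_s,\cH_{s+1}),\quad(\cL_{s+1},\cL_{s+m+1}),\quad(\cL_s,\cL_{s+m+1}).
\]
Since $m\ge3$, the head-to-letter offsets $-1,0,1,m,m+1$ are distinct modulo $3m$. So are the letter-to-letter offsets $\pm1,\pm m,\pm(m+1)$. Thus these five pairs are unlisted, and each determines $s$.

After paying, an agent gains $1$ by moving to the next station and loses $1$ by moving to the previous one. Any other move costs $8\Lambda$, or loses value at least $3\Lambda$ for a reward of at most $\Lambda$.
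\end{proof}

\subsection{The Intended Swaps}
Introduce formal \emph{roles} $\hat h_t$ and $\hat x_t$ for all $t\in\mathbb{Z}$, belonging to the classes $\cH_t$ and $\cL_t$. For each index $t$ there are four \emph{events}. In each event, two agent roles swap two item roles:
\[
\begin{array}{lll}
\eR_t:&\hat h_{t-1}\text{ gives }\hat x_t\text{ for }\hat h_t,&\hat h_t\text{ gives }\hat h_t\text{ for }\hat x_t;\\
\eD_t:&\hat h_t\text{ gives }\hat x_t\text{ for }\hat x_{t+1},&\hat x_t\text{ gives }\hat x_{t+1}\text{ for }\hat x_t;\\
\eW_t:&\hat h_{t-1}\text{ gives }\hat h_t\text{ for }\hat x_{t+m},&\hat x_{t+m}\text{ gives }\hat x_{t+m}\text{ for }\hat h_t;\\
\eE_t:&\hat h_{t-1}\text{ gives }\hat x_{t+m}\text{ for }\hat h_{t-1},\quad&\hat x_{t+m-1}\text{ gives }\hat h_{t-1}\text{ for }\hat x_{t+m}.
\end{array}
\]
These events read a letter, discard it, write a new letter, and erase the previous head. Each role occurs in the following events:
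\[
\begin{array}{lll}
\toprule
\text{role}&\text{agent list}&\text{item list}\\
\midrule
\hat h_t&\eR_t,\ \eD_t,\ \eR_{t+1},\ \eW_{t+1},\ \eE_{t+1}\quad&\eR_t,\ \eW_t,\ \eE_{t+1}\\
\hat x_t&\eW_{t-m},\ \eE_{t-m+1},\ \eD_t&\eW_{t-m},\ \eE_{t-m},\ \eD_{t-1},\ \eR_t,\ \eD_t\\
\bottomrule
\end{array}
\]
An agent list goes once around the stations. Let $\prec$ be the partial order generated by the agent lists, that is, by
\[
\eR_t\prec\eD_t\prec\eR_{t+1},\qquad\eR_t\prec\eW_t\prec\eE_t,\qquad\eW_t\prec\eE_{t+1}\prec\eD_{t+m}.
\]
The item lists are also chains of $\prec$. The two lists of a role have the same first event and the same last event. The tables also show the following.
\begin{itemize}
\item[$(*)$] If $e,e'$ are consecutive on an agent list, then the item received in $e$ is given away in $e'$, and $e,e'$ are consecutive on that item's list. Every consecutive pair on an item list arises exactly once in this way.
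\end{itemize}

A \emph{stage} is a downward closed set $J$ of events that contains all events of index at most $0$ and none of index above $T$. An event $e\notin J$ is \emph{available} if $J\cup\{e\}$ is a stage. A role is \emph{active} in $J$ if its first event is in $J$ and its last event is not.

Let $\tau$ be the largest index with $\eR_\tau\in J$. The relations $\eE_{t+1}\prec\eR_{t+m+1}$, $\eD_t\prec\eR_{t+1}$, and $\eR_{t-m}\prec\eW_{t-m}$ give
\begin{equation}\label{eq:window}
\hat h_t\text{ active}\ \Longrightarrow\ \tau-m\le t\le\tau,\qquad
\hat x_t\text{ active}\ \Longrightarrow\ \tau\le t\le\tau+m.
\end{equation}
So each class has at most one active role. An active $\hat h_t$ has $0\le t\le T$, and an active $\hat x_t$ has $1\le t\le T+m$. We identify such a role with the vertex $h_t$ or $x_t$, and call that vertex active.

Define $\pi_J$ as follows. An inactive vertex holds itself. An active vertex holds the item received in the last event of its agent list that lies in $J$. By $(*)$, this permutes the active vertices, so $\pi_J$ is an allocation. Moreover, if $u$ holds an active item $b$, then the first event outside $J$ is the same on the agent list of $u$ and on the item list of $b$. Every agent accepts her item in $\pi_J$.

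An available event $e$ is a swap that turns $\pi_J$ into $\pi_{J\cup\{e\}}$. Here a vertex whose role begins with $e$ does hold itself in $\pi_J$, because the active roles of $J\cup\{e\}$ lie in distinct classes. Both agents move to their next stations and the two prices cancel, so this swap is blocking.

\subsection{No Other Exchange Is Blocking}
\begin{claim}\label{cl:only}
Every blocking exchange at $\pi_J$, of any size, is a union of disjoint available events.
\end{claim}
\begin{proof}
Let $I=\{\tau-m,\dots,\tau+2m-1\}$. Give each vertex $u$ the unique role of its class whose index $i(u)$ lies in $I$. By \eqref{eq:window}, an active vertex keeps its role. If $u$ is active, let $e(u)$ be the first event of its agent list outside $J$. If $u$ is inactive, let $e(u)$ be the first event of its agent list. In both cases, the item held by $u$ has the role that $u$ gives away in $e(u)$.

Fix a blocking exchange, and let a member $u$ move from $a$ to $b$. By Claim~\ref{cl:stations}, $b$ lies in the class of the role that $u$ receives in $e(u)$.

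\emph{Step 1: $b$ has exactly that role.}
By \eqref{eq:window}, the index of the received role lies in $I$, unless $u$ is an inactive letter with $i(u)<\tau$. Call the move \emph{wrapping} in that case. The shift of a non-wrapping move is $i(b)-i(a)$. The shift of a wrapping move is $i(b)-i(a)-3m$.

The differences $i(b)-i(a)$ sum to zero over the exchange. So if some move wraps, the total cost is at most $nM-3m\Delta<0$. This contradicts permissibility, and hence no move wraps.

\emph{Step 2: $e(\cdot)$ is constant on each cycle of the exchange.}
Order the events linearly by index. Within index $t$, use the order $\eR_t,\eD_t,\eW_t,\eE_t$ if $\eR_t\notin J$, and $\eD_t,\eR_t,\eW_t,\eE_t$ if $\eR_t\in J$. This order $<$ agrees with $\prec$, except on the pairs $\eR_t\prec\eD_t$ with $\eR_t\in J$.

Let $u'$ be the holder of $b$. By Step 1, $e(u)$ lies on the item list of $b$. We show that $e(u')\le e(u)$.
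\begin{itemize}
\item If $b$ is inactive, then $u'=b$. So $e(u')$ is the first event of that list, which is also its least event under $<$.
\item If $b$ is active and $e(u)\notin J$, then $e(u')$ is the first event of that list outside $J$. Thus $e(u')\preceq e(u)$, and the exceptional pairs do not arise.
\item If $b$ is active and $e(u)\in J$, then $u$ is inactive, so $e(u)$ is $\eW_t$ or $\eR_t$ for some $t$. In the first case, $b=h_t$ and $u=\out(h_t)=x_{t+m}$. As $h_t$ is active, $\eE_{t+1}\notin J$, and hence $\eD_{t+m}\notin J$. This makes $u$ active, a contradiction. In the second case, $b=x_t$ and $e(u')=\eD_t<\eR_t=e(u)$.
\end{itemize}
Going around a cycle of the exchange, we conclude that all its members have the same event $e$.

\emph{Step 3: each cycle is an available event.}
The members of the cycle alternate between the two agent roles of $e$, since $u'$ gives away the role that $u$ receives. For at least one of these roles, $e$ is not first on the agent list. A member with that role is active, and so is unique. Hence the cycle has length two, and $e\notin J$.

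For each of the two members, either $e$ is first on its list or the preceding event lies in $J$. So $J\cup\{e\}$ is downward closed. It remains to check that the index $t$ of $e$ is at most $T$, and that an inactive member is the vertex prescribed by the run.

If $e\ne\eR_t$, then $\eR_t\prec e$, so $\eR_t\in J$ and $t\le T$. In this case an inactive member occurs only for $e=\eW_t$. It accepts $h_t$, so it is $x_{t+m}$.

If $e=\eR_t$, the inactive member is a successor of $h_{t-1}$ whose input is $x_t$. Such a head exists only if step $t$ is defined. Hence $t\le T$, and the head is $h_t$.
\end{proof}

\begin{claim}\label{cl:swap}
Every welfare-increasing swap at $\pi_J$ is blocking.
\end{claim}
\begin{proof}
Let $u,u'$ swap the items $a,b$ and increase the welfare. Both agents accept both items. Otherwise one of them would lose at least $3\Lambda$, while the other gains at most $2\Lambda$.

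Within her own class, an agent accepts only her own item, and each class has at most one active vertex. If $u,u'$ were in one class, one of them would be inactive and hold itself, and the other would not accept that item. If $a,b$ were in one class, one of them would be inactive and held by itself, and that agent would not accept the other item. So the agents lie in different classes, and so do the items.

By Claim~\ref{cl:stations}, an unlisted pair $\{a,b\}$ would force $u$ and $u'$ into the same class. The pair is therefore listed. Each agent's value changes by her price plus one if she moves forward, and by her price minus one if she moves backward. The two prices cancel and the welfare increases, so both agents move forward. Hence the swap is blocking.
\end{proof}

\subsection{Completing the Proof}
Let $\pi_0$ and $\pi^*$ be the allocations of the smallest and the largest stage. In $\pi_0$, each vertex of the cycle $(h_0,x_1,\dots,x_m)$ holds the next one, and all other vertices hold themselves. So $\pi_0$ is computable in polynomial time.

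By Claim~\ref{cl:only}, every resale sequence from $\pi_0$ passes through the allocations of an increasing chain of stages. Every stage except the largest has an available event, and hence a blocking swap. The largest stage has no available event. Thus every maximal sequence ends in $\pi^*$. The $2T$ events $\eR_1\prec\eD_1\prec\dots\prec\eR_T\prec\eD_T$ occur in different exchanges, because comparable events are never available together. This proves part 1.

Part 2 follows from Claim~\ref{cl:swap} and Lemma~\ref{lem:welfare}.

For part 3, note that the active vertex of $\cL_{T+1}$ in the largest stage is $x_{T+1}$, whose digit is $\beta-1$. Therefore the vertex $u=((T+1)\bmod 3m,\ \sigma,\ \beta-1)$ satisfies $\pi^*(u)=u$ if and only if $\sigma_{T+1}\ne\sigma$. We take $i=a=u$. \qed

\end{document}
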